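\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}

\title{\textbf{Element-wise Convergence of Subspace Iteration\\ by Diagonal Scaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Zhao's asymptotic formulas for the entries of the bases computed by subspace iteration. The field is \(\mathbb{R}\) or \(\mathbb{C}\), and the eigenvalues satisfy \(|\lambda_1|>\dots>|\lambda_n|>0\). Without the Rayleigh--Ritz procedure, the matrix is upper triangular with diagonal part \(\Lambda=\diag(\lambda_1,\dots,\lambda_n)\), and the initial block, written in the eigenvector basis, has nonzero leading principal minors. Once the block is completed to a square matrix, a suitable choice \(Q_k\) of the orthonormal basis satisfies \(\Lambda^{-k}Q_k\Lambda^k\to L\), where \(L\) is the lower factor in the LU factorization of the block. This limit gives the entries below the diagonal, and its inverse gives those above. With the Rayleigh--Ritz procedure, the matrix is \(\Lambda\) and the top square submatrix of the initial block is invertible. One elementary lemma then gives the entries of both the eigen and the Schur Ritz vectors. The proofs need no induction over columns and no fixed point theorem.
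\end{abstract}

\section{Introduction}

Subspace iteration approximates the dominant eigenvectors of a matrix \(A\) by applying \(A\) repeatedly to a block \(X\) of \(m\) vectors \cite{golub,parlett,saad}. In its basic form the block is only orthonormalized between multiplications.

\begin{algorithm}[H]
\caption{Basic iteration}\label{alg:basic}
\begin{algorithmic}[1]
\State \(Q_0\gets\) a \(Q\)-factor of \(X\)
\For{\(k\geq1\)}
\State \(Q_k\gets\) a \(Q\)-factor of \(AQ_{k-1}\)
\EndFor
\end{algorithmic}
\end{algorithm}

Here a \(Q\)-factor is the orthonormal factor in a compact QR factorization. A product of upper triangular matrices is upper triangular, so \(Q_k\) is a \(Q\)-factor of \(A^kX\). The second form of the method also changes the basis within the current subspace.

\begin{algorithm}[H]
\caption{Iteration with a Rayleigh--Ritz step}\label{alg:RR}
\begin{algorithmic}[1]
\For{\(k\geq0\)}
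\State \(Q_k\gets\) a \(Q\)-factor of \(X\) if \(k=0\), and of \(AZ_{k-1}\) otherwise
\State \(U_k\gets\) unit eigenvectors, or Schur vectors, of \(Q_k^*AQ_k\)
\State \(Z_k\gets Q_kU_k\)
\EndFor
\end{algorithmic}
\end{algorithm}

The columns of \(Z_k\) are the (eigen or Schur) Ritz vectors of \(A\) on \(\spn(A^kX)\). We are concerned with the leading asymptotic term of each entry of \(Q_k\) and \(Z_k\).

The standard convergence theorems bound angles. Theorem~7.3.1 of \cite{golub} treats the whole subspace, while Theorems~14.4.1 and~14.4.2 of \cite{parlett} and Theorem~5.2 of \cite{saad} treat one eigenvector at a time. Stewart \cite{stewart76} analyzed the Schur form of Algorithm~\ref{alg:RR}. Bounds in the \(\ell_{2\to\infty}\) norm are given in \cite{cbd}.

The leading terms of the individual entries were found by Zhao \cite{zhao}, in four theorems. Theorem~2.2 of \cite{zhao} treats Algorithm~\ref{alg:basic} for a diagonal matrix, by induction along the Gram--Schmidt process. Theorem~3.3 extends it to triangular matrices through a long entry-wise comparison with the diagonal case. Theorem~4.1 treats eigen Ritz vectors, using Banach's fixed point theorem in a weighted metric. Theorem~5.1 treats Schur Ritz vectors by a further induction. These numbers refer to the version of September 2026. A later revision keeps the phases in the formulas for \(Q_k\) and applies them to the QR algorithm.

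This paper proves all four theorems, with phases, as follows. In each case the eigenvalues have distinct nonzero moduli.
\begin{itemize}
\item For Algorithm~\ref{alg:basic}, with a triangular matrix and an initial block having an LU factorization in the eigenvector basis, everything follows from the single identity \eqref{eq:key}. The diagonal case needs no separate treatment. The formulas for the QR algorithm follow by multiplying three limits.
\item For Algorithm~\ref{alg:RR}, with a diagonal matrix and \(X(1:m,:)\) invertible, we scale the coordinates of a Ritz vector by the factors \((\lambda_{m+1}/\lambda_i)^k\). One scaled coordinate then dominates all the others (Lemma~\ref{lem:dominant}), and the formulas can be read off from the projected equation.
\item The same lemma applies to Schur Ritz vectors, because each of them is orthogonal to the earlier right Ritz vectors and to the later left ones.
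\end{itemize}
We write leading terms as \((c+o(1))r^k\), which is valid even if \(c=0\). Under the additional hypotheses of \cite{zhao}, which make the coefficients nonzero, this is the form \(cr^k(1+o(1))\) stated there. Besides the existence of the LU, QR and Schur factorizations, we use only the continuity of the QR factors and of eigenvalues.

Several ingredients come from earlier work. The limit \(\Lambda^kL\Lambda^{-k}\to I\) and the resulting convergence of the \(Q\)-factor are Wilkinson's proof of convergence of the QR algorithm \cite[Chapter~8]{wilkinson}. What we add is to conjugate his factorization back by \(\Lambda^k\) and then invert it. The lower triangular factor of an orthogonal matrix serves as a linearizing coordinate for QR steps and Toda flows in \cite{lst,lsmt}, and the asymptotics of QR factorizations with scaled rows are studied in \cite{stewart84}. For real symmetric matrices, Knyazev \cite{knyazev} showed that a Ritz vector has only second-order components along the other well-approximated eigenvectors; see also \cite{nakatsukasa}. The conjugate \(\Lambda^{-k}W\Lambda^k\) in Section~\ref{sec:basic}, and the basis \(\Phi\) and projected equation in Section~\ref{sec:eigen}, already appear in \cite{zhao}.

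Section~\ref{sec:basic} deals with Algorithm~\ref{alg:basic}. Sections~\ref{sec:eigen} and~\ref{sec:schur} deal with the eigen and Schur forms of Algorithm~\ref{alg:RR}, and Section~\ref{sec:conclusion} is a summary. Throughout, \(\F\) is \(\mathbb{R}\) or \(\mathbb{C}\), \([m]=\{1,\dots,m\}\), all limits are taken as \(k\to\infty\), and
\[
\Lambda=\diag(\lambda_1,\dots,\lambda_n)\in\F^{n\times n},\qquad |\lambda_1|>\dots>|\lambda_n|>0,\qquad \Lambda_m=\diag(\lambda_1,\dots,\lambda_m).
\]

\section{Iteration without the Rayleigh--Ritz procedure}\label{sec:basic}

This section treats an upper triangular matrix \(T\). The diagonal case is \(T=\Lambda\), for which \(W=I\) below.

\begin{lemma}\label{lem:factor}
Let \(T\in\F^{n\times n}\) be upper triangular with diagonal part \(\Lambda\). Then \(T=W\Lambda W^{-1}\) for exactly one unit upper triangular \(W\). If \(X\in\F^{n\times m}\), \(m\leq n\), and the \(m\) leading principal minors of \(W^{-1}X\) are nonzero, then \(W^{-1}X=LU\) for exactly one unit lower triangular \(L\in\F^{n\times m}\) and upper triangular \(U\in\F^{m\times m}\).
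\end{lemma}

These facts are standard, and Appendix~\ref{app:factor} recalls their proof.

\begin{theorem}\label{thm:basic}
Let \(T\), \(X\), \(L\) be as in Lemma~\ref{lem:factor}, and put \(M=L(1:m,:)^{-1}\). There are \(Q\)-factors \(Q_k\) of \(T^kX\) such that, for \((i,j)\in[n]\times[m]\),
\[
Q_k(i,j)=\begin{cases}
\bigl(\overline{M(j,i)}+o(1)\bigr)\,\overline{(\lambda_j/\lambda_i)^k},&i<j,\\[2pt]
1+o(1),&i=j,\\[2pt]
\bigl(L(i,j)+o(1)\bigr)\,(\lambda_i/\lambda_j)^k,&i>j.
\end{cases}
\]
The moduli \(|Q_k(i,j)|\) are the same for every choice of \(Q\)-factor.
\end{theorem}

\begin{corollary}\label{cor:basic}
In the setting of Theorem~\ref{thm:basic}, for \(j\in[m]\),
\[
1-|Q_k(j,j)|=\frac{|L(j,j-1)|^2+o(1)}{2}\left|\frac{\lambda_j}{\lambda_{j-1}}\right|^{2k}
+\frac{|L(j+1,j)|^2+o(1)}{2}\left|\frac{\lambda_{j+1}}{\lambda_j}\right|^{2k},
\]
where the first term is omitted if \(j=1\) and the second if \(j=n\). If \(V\in\F^{n\times n}\) is unitary, \(A=VTV^*\) and \(Y=VX\), then this formula and those of Theorem~\ref{thm:basic} hold for \(V^*\tilde Q_k\), with \(\tilde Q_k\) a suitable \(Q\)-factor of \(A^kY\).
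\end{corollary}

\begin{proof}
We have \(1-|Q_k(j,j)|^2=\sum_{i\neq j}|Q_k(i,j)|^2\). By the theorem, the terms with \(i<j-1\) are \(o(|\lambda_j/\lambda_{j-1}|^{2k})\), and those with \(i>j+1\) are \(o(|\lambda_{j+1}/\lambda_j|^{2k})\). Use \(M(j,j-1)=-L(j,j-1)\) and divide by \(1+|Q_k(j,j)|\to2\). For the last assertion, \(A^kY=VT^kX\), so take \(\tilde Q_k=VQ_k\).
\end{proof}

The next two subsections prove Theorem~\ref{thm:basic}.

\subsection{Choice of the \(Q\)-factor}

Append the columns \(e_{m+1},\dots,e_n\) to \(L\) to get a square unit lower triangular matrix \(\hat L\). The leading \(m\times m\) block of \(\hat L^{-1}\) is \(M\). Take the QR factorization
\begin{equation}\label{eq:QR}
W\Lambda^k\hat L\Lambda^{-k}=\hat Q_kR_k
\end{equation}
in which \(R_k\) has positive diagonal. The matrix \(T^kX=W\Lambda^kLU\) consists of the first \(m\) columns of \eqref{eq:QR}, multiplied on the right by the upper triangular matrix \(\Lambda_m^kU\). Hence \(Q_k:=\hat Q_k(:,1:m)\) is a \(Q\)-factor of \(T^kX\). Since \(T^kX\) has full column rank, any other \(Q\)-factor is obtained by multiplying the columns of \(Q_k\) by scalars of modulus one.

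Below the diagonal, \(\Lambda^k\hat L\Lambda^{-k}\) has entries \(\hat L(i,j)(\lambda_i/\lambda_j)^k\to0\). So the left side of \eqref{eq:QR} tends to \(W\), whose QR factorization with positive diagonal is \(I\cdot W\). The Gram--Schmidt formulas are continuous on invertible matrices, and therefore
\[
\hat Q_k\to I,\qquad R_k\to W.
\]

\subsection{Conjugation by \(\Lambda^k\)}

The map \(C\mapsto\Lambda^{-k}C\Lambda^k\) multiplies the \((i,j)\) entry by \((\lambda_j/\lambda_i)^k\), which tends to zero when \(i<j\). As \(W\) and \(R_k\) are bounded upper triangular matrices whose diagonal entries tend to \(1\), both \(\Lambda^{-k}W\Lambda^k\) and \(\Lambda^{-k}R_k\Lambda^k\) tend to \(I\). Thus \eqref{eq:QR} gives
\begin{equation}\label{eq:key}
\Lambda^{-k}\hat Q_k\Lambda^k=(\Lambda^{-k}W\Lambda^k)\,\hat L\,(\Lambda^{-k}R_k\Lambda^k)^{-1}\longrightarrow\hat L.
\end{equation}
Since \(\hat Q_k^{-1}=\hat Q_k^*\), taking inverses gives
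\begin{equation}\label{eq:inverse}
\Lambda^{-k}\hat Q_k^*\Lambda^k\longrightarrow\hat L^{-1}.
\end{equation}
For \(i\geq j\), the \((i,j)\) entry of \eqref{eq:key} says that \((\lambda_j/\lambda_i)^kQ_k(i,j)\to L(i,j)\). For \(i<j\), the \((j,i)\) entry of \eqref{eq:inverse} says that \((\lambda_i/\lambda_j)^k\,\overline{Q_k(i,j)}\to M(j,i)\). This proves Theorem~\ref{thm:basic}.\qed

\subsection{Application to the QR algorithm}

When \(m=n\) and \(X\) is unitary, the matrices \(T_k:=Q_k^*TQ_k\) are the iterates of the unshifted QR algorithm started at \(X^*TX\), up to diagonal unitary similarities.

\begin{corollary}
Let \(m=n\), and let \(Q_k\) be the \(Q\)-factors chosen above. Then \(T_k\to T\), and for \(i>j\),
\[
T_k(i,j)=\bigl((L^{-1}\Lambda L)(i,j)+o(1)\bigr)(\lambda_i/\lambda_j)^k.
\]
If \(T=\Lambda\), then also \(\overline{T_k(j,i)}=\bigl((L^{-1}\Lambda^*L)(i,j)+o(1)\bigr)(\lambda_i/\lambda_j)^k\) for \(i>j\).
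\end{corollary}

\begin{proof}
The first assertion follows from \(Q_k\to I\). Multiplying the limits \eqref{eq:inverse}, \(\Lambda^{-k}T\Lambda^k\to\Lambda\) and \eqref{eq:key} gives \(\Lambda^{-k}T_k\Lambda^k\to L^{-1}\Lambda L\). If \(T=\Lambda\), the same product with \(\Lambda^*\) in the middle gives \(\Lambda^{-k}T_k^*\Lambda^k\to L^{-1}\Lambda^*L\).
\end{proof}

\section{Iteration with the Rayleigh--Ritz procedure I: eigenvectors}\label{sec:eigen}

This section treats the eigen Ritz vectors of the diagonal matrix \(\Lambda\). The \emph{compression} of \(\Lambda\) to a subspace is the operator on that subspace obtained by applying \(\Lambda\) and then projecting back orthogonally. Its eigenvalues are the Ritz values, and its eigenvectors are the eigen Ritz vectors.

\begin{theorem}\label{thm:eigen}
Let \(m<n\), and let \(X\in\F^{n\times m}\) have \(X(1:m,:)\) invertible. Put
\[
S=X(m+1:n,:)X(1:m,:)^{-1},\qquad s_i=S(1,i),\qquad\mu=\lambda_{m+1},\qquad c_{ij}=\frac{\lambda_j-\mu}{\lambda_i-\lambda_j}\quad(i\neq j).
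\]
For all large \(k\), the Ritz values of \(\Lambda\) on \(\spn(\Lambda^kX)\) lie in \(\F\) and can be ordered so that \(|\theta_1|>\dots>|\theta_m|\). For \(j\in[m]\), a unit eigen Ritz vector \(Z_k(:,j)\) for \(\theta_j\) can be chosen with \(Z_k(j,j)>0\), and then
\begin{align}
Z_k(i,j)&=\bigl(c_{ij}\bar s_is_j+o(1)\bigr)\,\overline{(\mu/\lambda_i)^k}\,(\mu/\lambda_j)^k,&&i\leq m,\ i\neq j,\label{eq:top}\\
Z_k(i,j)&=\bigl(S(i-m,j)+o(1)\bigr)(\lambda_i/\lambda_j)^k,&&i>m,\label{eq:bottom}\\
1-Z_k(j,j)&=\bigl(\tfrac12|s_j|^2+o(1)\bigr)\,|\mu/\lambda_j|^{2k}.&&\label{eq:diag}
\end{align}
The moduli \(|Z_k(i,j)|\) are the same for every choice of unit eigen Ritz vectors.
\end{theorem}

The proof occupies the remainder of the section.

\subsection{Notation and Ritz values}

Let \(\Lambda_\perp=\diag(\lambda_{m+1},\dots,\lambda_n)\). Suppressing the dependence on \(k\), put
\[
d_i=(\mu/\lambda_i)^k,\qquad D=\diag(d_1,\dots,d_m),\qquad K=(\Lambda_\perp/\mu)^kS,\qquad\Phi=\begin{bmatrix}I_m\\KD\end{bmatrix}.
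\]
Then \(D\) is invertible and
\begin{equation}\label{eq:limits}
D\to0,\qquad K\to e_1\,(s_1,\dots,s_m).
\end{equation}
Since \(\Phi=\Lambda^kX\,X(1:m,:)^{-1}\Lambda_m^{-k}\), the columns of \(\Phi\) are a basis of \(\spn(\Lambda^kX)\).

Let \(B\) be the compression of \(\Lambda\) to this subspace. Its matrix in the basis \(\Phi\) is \((\Phi^*\Phi)^{-1}\Phi^*\Lambda\Phi\), which tends to \(\Lambda_m\). By continuity of eigenvalues, the Ritz values can be labeled so that \(\theta_j\to\lambda_j\). Hence \(|\theta_1|>\dots>|\theta_m|\) for large \(k\). If \(\F=\mathbb{R}\), they are then real, because a nonreal conjugate pair would have equal moduli. They are also simple, so unit eigen Ritz vectors are unique up to scalars of modulus one.

\subsection{An auxiliary lemma}

\begin{lemma}\label{lem:dominant}
Fix \(j\in[m]\). Suppose that, for all large \(k\), a nonzero vector \(y\in\F^m\) satisfies
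\begin{equation}\label{eq:system}
y(i)=\bar d_i\,a_iDy\qquad(i\in[m],\ i\neq j),
\end{equation}
where each \(a_i\) is a row vector that converges as \(k\to\infty\). Let \(\alpha_i\) be the limit of its \(j\)-th entry. Then \(y(j)\neq0\) for large \(k\), and if \(y\) is scaled so that \(y(j)=1\), then
\begin{equation}\label{eq:solution}
Dy=d_j\bigl(e_j+o(1)\bigr),\qquad y(i)=\bigl(\alpha_i+o(1)\bigr)\bar d_id_j\quad(i\neq j).
\end{equation}
\end{lemma}

\begin{proof}
The vector \(v=Dy\) is nonzero, and \(v(i)=|d_i|^2a_iv=o(\|v\|_2)\) for \(i\neq j\). So \(v(j)\neq0\) for large \(k\), and \(v/v(j)\to e_j\). As \(v(j)=d_jy(j)\), this is the first formula. Substituting it into \eqref{eq:system} gives the second.
\end{proof}

\subsection{The projected equation}\label{sub:projected}

Let \(\Phi y\) be an eigen Ritz vector for \(\theta_j\). The condition \(\Phi^*(\Lambda-\theta_jI)\Phi y=0\) reads
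\begin{equation}\label{eq:projected}
(\Lambda_m-\theta_jI)\,y=D^*K^*(\theta_jI-\Lambda_\perp)K\,Dy.
\end{equation}
For \(i\neq j\) and large \(k\), its \(i\)-th row is \eqref{eq:system} with
\[
a_i=\frac{K(:,i)^*(\theta_jI-\Lambda_\perp)K}{\lambda_i-\theta_j}\longrightarrow c_{ij}\,\bar s_i\,(s_1,\dots,s_m),
\]
by \eqref{eq:limits} and \(\theta_j\to\lambda_j\). So we may take \(y(j)=1\), and \eqref{eq:solution} holds with \(\alpha_i=c_{ij}\bar s_is_j\).

\subsection{Normalization}\label{sub:normalization}

The rest of the proof uses only \(y(j)=1\) and \eqref{eq:solution}. The first \(m\) entries of \(\Phi y\) are those of \(y\). For \(i>m\),
\[
(\Phi y)(i)=(\lambda_i/\mu)^kS(i-m,:)\,Dy=\bigl(S(i-m,j)+o(1)\bigr)(\lambda_i/\lambda_j)^k.
\]
Moreover, \(y(i)=o(|d_j|)\) for \(i\neq j\), and \(KDy=d_j(s_je_1+o(1))\). Therefore
\[
\|\Phi y\|_2^2=1+\bigl(|s_j|^2+o(1)\bigr)|d_j|^2.
\]
Set \(Z_k(:,j)=\Phi y/\|\Phi y\|_2\). Since \(\|\Phi y\|_2\to1\), we obtain \eqref{eq:top} and \eqref{eq:bottom}. Expanding \(Z_k(j,j)=1/\|\Phi y\|_2\) to first order gives \eqref{eq:diag}. This proves Theorem~\ref{thm:eigen}.\qed

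\section{Iteration with the Rayleigh--Ritz procedure II: Schur vectors}\label{sec:schur}

We keep the notation of Section~\ref{sec:eigen}. The Schur Ritz vectors are an orthonormal basis \(z_1,\dots,z_m\) of \(\spn(\Lambda^kX)\) in which \(B\) is upper triangular with diagonal \(\theta_1,\dots,\theta_m\). For large \(k\) the \(\theta_j\) are distinct and lie in \(\F\), so these vectors exist over \(\F\) and are unique up to scalars of modulus one.

\begin{theorem}\label{thm:schur}
Under the hypotheses of Theorem~\ref{thm:eigen}, for large \(k\) the Schur Ritz vectors \(Z_k(:,j)=z_j\) can be chosen with \(Z_k(j,j)>0\). They then satisfy \eqref{eq:top}--\eqref{eq:diag}, except that \(c_{ij}\) is replaced by \(\bar c_{ij}\) when \(i<j\). In particular, the formulas for the moduli of the entries are the same as for the eigen Ritz vectors.
\end{theorem}

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:eigen}. Let \(V\in\F^{n\times n}\) be unitary, \(A=V\Lambda V^*\) and \(Y=VX\). Then Theorems~\ref{thm:eigen} and~\ref{thm:schur} hold for \(V^*\tilde Z_k\), where the columns of \(\tilde Z_k\) are the eigen, respectively Schur, Ritz vectors of \(A\) on \(\spn(A^kY)\).
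\end{corollary}

\begin{proof}
The map \(V\) carries \(\spn(\Lambda^kX)\) isometrically onto \(\spn(A^kY)\) and intertwines the two compressions.
\end{proof}

It remains to prove Theorem~\ref{thm:schur}.

\subsection{Right and left Ritz vectors}

Let \(u_i\) be an eigenvector of \(B\) for \(\theta_i\), and let \(w_i\) be an eigenvector of \(B^*\) for \(\bar\theta_i\). In the basis \(z_1,\dots,z_m\), the operator \(B\) is upper triangular and \(B^*\) is lower triangular, each with distinct diagonal entries. Hence \(u_i\in\spn(z_1,\dots,z_i)\) and \(w_i\in\spn(z_i,\dots,z_m)\), so that
\begin{equation}\label{eq:orthogonal}
z_j\perp u_i\quad(i<j),\qquad z_j\perp w_i\quad(i>j).
\end{equation}
Section~\ref{sub:projected} describes the vectors \(u_i\). It describes the \(w_i\) as well, because \(B^*\) is the compression of \(\Lambda^*\) to the same subspace. Indeed, \(\Lambda_m\), \(\Lambda_\perp\) and the Ritz value are conjugated in \eqref{eq:projected}, while \(D\) and \(K\) are unchanged, so the only effect is to conjugate the constants \(c_{ij}\).

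\subsection{The orthogonality relations}

Fix \(j\) and write \(z_j=\Phi y\). Given \(i\neq j\), write \(\Phi x=u_i\) if \(i<j\) and \(\Phi x=w_i\) if \(i>j\), scaled so that \(x(i)=1\). By \eqref{eq:solution}, applied to \(x\) with the distinguished index \(i\),
\[
x=e_i+d_iD^*p,\qquad Dx=d_iq,
\]
where the vectors \(p\) and \(q\) converge, \(q\to e_i\), and
\[
p(j)\to\gamma\,\bar s_js_i,\qquad\gamma=\begin{cases}c_{ji},&i<j,\\ \bar c_{ji},&i>j.\end{cases}
\]
Now \eqref{eq:orthogonal} gives
\[
0=(\Phi x)^*\Phi y=x^*y+(Dx)^*K^*K\,Dy=y(i)+\bar d_i\,(p^*+q^*K^*K)\,Dy.
\]
This is \eqref{eq:system} with the convergent row vector \(a_i=-(p^*+q^*K^*K)\). By \eqref{eq:limits} and the identity \(c_{ij}+c_{ji}=-1\), the limit of its \(j\)-th entry is
\[
\alpha_i=-(\bar\gamma+1)\,\bar s_is_j=\begin{cases}\bar c_{ij}\,\bar s_is_j,&i<j,\\ c_{ij}\,\bar s_is_j,&i>j.\end{cases}
\]
Lemma~\ref{lem:dominant} and Section~\ref{sub:normalization} now give Theorem~\ref{thm:schur}.\qed

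\section{Conclusion}\label{sec:conclusion}

For eigenvalues with distinct nonzero moduli, the element-wise formulas of \cite{zhao} come from two diagonal scalings. Under the hypotheses of Theorem~\ref{thm:basic}, conjugation by \(\Lambda^k\) makes the completed orthonormal basis converge to \(\hat L\). Under those of Theorem~\ref{thm:eigen}, multiplication by \(D\) leaves one dominant coordinate in each eigen or Schur Ritz vector. Whenever the corresponding coefficient is nonzero, an off-diagonal entry therefore has exact order
\[
|Q_k(i,j)|=\Theta\left(\left|\frac{\lambda_{\max\{i,j\}}}{\lambda_{\min\{i,j\}}}\right|^k\right),\qquad
|Z_k(i,j)|=\begin{cases}
\Theta\bigl(|\lambda_{m+1}^2/(\lambda_i\lambda_j)|^k\bigr),&i\leq m,\\[2pt]
\Theta\bigl(|\lambda_i/\lambda_j|^k\bigr),&i>m.
\end{cases}
\]
The diagonal entries are described by Corollary~\ref{cor:basic} and \eqref{eq:diag}.

\appendix

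\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

The \(j\)-th column \(w\) of \(W\) must satisfy \(w(j)=1\), \(w(i)=0\) for \(i>j\), and \((T-\lambda_jI)w=0\). Rows \(j,\dots,n\) of the last equation hold automatically. Rows \(1,\dots,j-1\) form a triangular system for \(w(1:j-1)\) with nonzero diagonal entries \(\lambda_i-\lambda_j\), so there is exactly one solution.

The top \(m\times m\) block of \(W^{-1}X\) has nonzero leading principal minors. By Gaussian elimination \cite[Section~3.2]{golub}, it is uniquely a product of a unit lower triangular matrix and an upper triangular matrix \(U\), and \(U\) is invertible. This determines \(U\) and forces \(L=W^{-1}XU^{-1}\), which is unit lower triangular.\qed

\end{document}
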